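# A Short Proof of the Global Convergence of Hybrid Simulated Annealing on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the convergence theorem of Lee and Park for hybrid simulated annealing (HSA), which combines Cauchy steps, local optimization, and reciprocal cooling. As in the original analysis, the feasible set is bounded, the near-optimal sets have positive measure, and each step obeys a lower bound that vanishes more slowly than the temperature. The proof is a one-step recursion for the expected excess cost. It needs none of the original assumptions on thin level sets, and it yields convergence in mean as well as in probability. Separate examples show that boundedness cannot be dropped and that no other nonincreasing lower bounds guarantee convergence.

**Index Terms**—Convergence in mean, drift inequality, global optimization, hybrid simulated annealing (HSA).

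## I. Introduction

Simulated annealing (SA) minimizes a function by random perturbation, accepting a worse solution with a probability governed by a decreasing temperature. Lee and Park [1] added a local optimizer to the fast SA of Szu and Hartley [2] and used the resulting algorithm, HSA, to train hidden Markov models. Their main theorem says that the objective value converges in probability to the global minimum.

Convergence of SA on continuous domains has been studied in several ways. Bélisle [3] treated a fixed generating distribution, and Yang [4] adapted his argument to distributions that change with time. Gerber and Bornn [5] obtained almost sure convergence when the temperatures satisfy $\sum_t T_t\log t<\infty$, which excludes the schedule $T_t=T_0/t$ of HSA. Closest in method to the present work are the Lyapunov function arguments of Ombach and Tarłowski [6] and Tarłowski [7] for continuous objective functions. The latter includes an application to SA.

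The proof in [1] follows the process through a window of iterations. It bounds the probabilities of three events: leaving a near-optimal set for a thin layer just above it, jumping over that layer, and never visiting the set. This has two costs. First, the layer requires an extra hypothesis on level sets and an upper bound on the generating density. Second, the layer thickness, the step size, and the window must be tuned together.

In this paper, we measure how far the objective value rises instead of how often it crosses a level. The Metropolis rule limits the mean rise in one iteration to $T_t$, whereas a near-optimal solution is generated with probability much larger than $T_t$. These two facts give a linear recursion that proves the theorem in the setting of [1], which Section II makes explicit. Such recursions are classical in stochastic approximation [8] and drift analysis [9], and the use of the Cauchy tail together with $\sum_t T_t=\infty$ goes back to [2]. Our contribution is to apply them to a truncated excess cost, which makes the three-event analysis unnecessary. No result from the cited works is used in the proofs.

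Section II gives the algorithm and the convergence theorems. Section III compares the two proofs and examines the assumptions, and Section IV concludes. The whole proof of the main theorem is Appendix I.

## II. Hybrid SA

### A. Algorithm

The problem is to minimize a real-valued function $C$ over $\Psi\subset\mathbb R^n$, with global minimum $C^*$. A local optimizer is any map $\phi:\Psi\to\Psi$ with $C(\phi(y))\le C(y)$. We take $\Psi$, $C$, and $\phi$ to be Borel measurable. Given $T_0>0$ and lower bounds $\sigma_t\ge0$, HSA runs as follows.

*Step 1: Initialization.* Choose $x_0\in\Psi$ and set $t=0$.

*Step 2: Generation.* Draw $\Delta\in\mathbb R^n$ from the Cauchy density

$$g(\Delta,T_t)=\frac{a_nT_t}{(\|\Delta\|^2+T_t^2)^{(n+1)/2}},\tag{1}$$

where $a_n$ normalizes the density. Repeat the draw until it is *admissible*, meaning that $|\Delta^{(i)}|\ge\sigma_t$ for every coordinate $i$. Put $y_t=x_t+\Delta$.

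*Step 3: Local optimization.* Put $z_t=\phi(y_t)$ if $y_t\in\Psi$, and $z_t=x_t$ otherwise.

*Step 4: Selection.* Put $x_{t+1}=z_t$ with probability

$$\min\left[1,\ \exp\{(C(x_t)-C(z_t))/T_t\}\right],\tag{2}$$

and $x_{t+1}=x_t$ otherwise.

*Step 5: Annealing.* Increase $t$ by one, set $T_t=T_0/t$, and return to Step 2.

A draw from (1) is distributed as $T_tW$, where $W$ has density $g(\cdot,1)$. It is therefore admissible with probability

$$q_t=P\Big(\min_i|W^{(i)}|\ge\sigma_t/T_t\Big)>0,\tag{3}$$

and the displacement produced by Step 2 has density $g(\cdot,T_t)/q_t$ on the admissible set.

### B. Convergence Proof

Let $\zeta$ denote Lebesgue measure, and let $\Psi_\epsilon=\{x\in\Psi: C(x)<C^*+\epsilon\}$.

**Theorem 1:** Suppose that $\Psi$ is bounded, that $\zeta(\Psi_\epsilon)>0$ for all $\epsilon>0$, and that

$$\sigma_t\to0,\qquad \sigma_t/T_t\to\infty.\tag{4}$$

Then $E|C(x_t)-C^*|\to0$ for every $x_0\in\Psi$. In particular, $C(x_t)\to C^*$ in probability.

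*Proof:* See Appendix I. ∎

This contains [1, Theorem 1]. Two conditions that appear there in the proof have been moved into the statement.

- Boundedness enters [1] through the side lengths $v_i=\max_{x,y\in\Psi}|x^{(i)}-y^{(i)}|$.
- The lower bound, described as "small enough" in the statement of [1], is fixed in its proof. The constants in [1, eq. (24)] correspond to $\sigma_t=\sigma_0t^{-\xi/(2n+2)}$ with $0<\xi<1$. This satisfies (4) for every $\sigma_0>0$.

Theorem 3 below shows that the statement would be false without these conditions.

Lee and Park also assume that, for some $\xi,R>0$ and all large $t$,

$$\zeta\{x: \ell\le C(x)<\ell+t^{-\xi}\}+\zeta\{x: \ell\le C(\phi(x))<\ell+t^{-\xi}\le C(x)\}\le Rt^{-\xi},\tag{5}$$

where $\ell=C^*+\epsilon$. Theorem 1 does not need (5).

The second theorem of [1], on the best value found, follows from the first part of the same proof. Here $\sigma_t=0$ is allowed.

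**Theorem 2:** Suppose that $\Psi$ is bounded, that $\zeta(\Psi_\epsilon)>0$ for all $\epsilon>0$, and that $\sigma_t\to0$. Then $\min_{j\le t}C(x_j)\to C^*$ almost surely for every $x_0\in\Psi$.

*Proof:* See Appendix II. ∎

## III. Discussion

### A. Comparison of Proofs

Both proofs bound from below the probability of generating a point of $\Psi_\epsilon$. They differ in how they control uphill moves. In [1], this takes a shrinking layer, hypothesis (5), an upper bound on (1), two convergent series, and a choice of window. In Appendix I, all of these are replaced by the inequality $de^{-d/T}\le T$, and only one iteration is examined at a time.

### B. Necessity of the Conditions

The next result is not used to prove Theorem 1. Its purpose is to confirm that nothing was lost in making the conditions of [1] explicit.

**Theorem 3:** Consider the algorithm of Section II-A with $\sigma_t$ nonincreasing. In each of the following cases, there are $\Psi$, $C$, $\phi$, and $x_0$ such that $\zeta(\Psi_\epsilon)>0$ and (5) hold for all $\epsilon>0$, but $C(x_t)$ does not converge in probability to $C^*$:

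(a) $\sigma_t\not\to0$, with $\Psi$ bounded;

(b) $\sigma_t/T_t\not\to\infty$, with $\Psi$ bounded;

(c) $\sigma_0\le1/2$, with $\Psi$ allowed to be unbounded.

*Proof:* See Appendix III. ∎

Thus, among nonincreasing lower bounds, (4) describes exactly those for which the theorem of [1] holds for all bounded problems in all dimensions.

## IV. Conclusion

On a bounded domain whose near-optimal sets have positive measure, convergence of HSA under (4) reduces to one scalar recursion. The argument strengthens the conclusion of [1] to convergence in mean and removes its level-set hypothesis. It would be of interest to find natural conditions on $C$ and $\phi$ under which the lower bound on the steps can be removed as well.

## Appendix I: Proof of Theorem 1

Fix $\epsilon>0$. Write $s^+=\max\{s,0\}$, and let $P_t$ denote probability conditional on the history before the draws of iteration $t$.

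*1) Reaching $\Psi_\epsilon$:* Let $D$ be the diameter of $\Psi$, so that $\Psi$ lies in a cube of side $D$. The points $y$ of this cube for which $y-x_t$ is inadmissible lie in $n$ slabs of total measure at most $2n\sigma_tD^{n-1}$. For large $t$, this is at most $\zeta(\Psi_\epsilon)/2$. On the rest of $\Psi_\epsilon$, the density of $y_t$ is at least $a_nT_t(D^2+T_0^2)^{-(n+1)/2}/q_t$. Hence there are constants $c>0$ and $t_1$ such that

$$P_t(y_t\in\Psi_\epsilon)\ge cT_t/q_t\qquad(t\ge t_1).\tag{6}$$

Moreover,

$$y_t\in\Psi_\epsilon\ \Longrightarrow\ x_{t+1}\in\Psi_\epsilon,\tag{7}$$

because $C(z_t)\le C(y_t)$, and $z_t$ can be refused only if $x_t$ is better still.

*2) Moving uphill:* Let $U_t=(C(x_{t+1})-C(x_t))^+$. By (2), a candidate that is worse than $x_t$ by $d>0$ produces a mean rise of $de^{-d/T_t}\le T_t$. Other candidates produce no rise. Thus

$$E\,U_t\le T_t.\tag{8}$$

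*3) The recursion:* Let $V_t=(C(x_t)-C^*-\epsilon)^+$ and $m_t=E\,V_t$. We always have $V_{t+1}\le V_t+U_t$, so every $m_t$ is finite. By (7), $V_{t+1}=0$ when $y_t\in\Psi_\epsilon$. Therefore

$$V_{t+1}\le V_t\,\mathbf 1\{y_t\notin\Psi_\epsilon\}+U_t.$$

By (3) and (4), $q_t\to0$. So, for all large $t$, the probability in (6) is at least $T_t/\epsilon$, and $T_t/\epsilon<1$. Taking expectations and using (8) gives $m_{t+1}\le(1-T_t/\epsilon)m_t+T_t$, that is,

$$m_{t+1}-\epsilon\le(1-T_t/\epsilon)(m_t-\epsilon).\tag{9}$$

Since $\sum_tT_t=\infty$, the product of the positive factors $1-T_t/\epsilon$ tends to zero. Hence $\limsup_t m_t\le\epsilon$.

Finally, $0\le C(x_t)-C^*\le V_t+\epsilon$, so $\limsup_tE|C(x_t)-C^*|\le2\epsilon$. As $\epsilon$ was arbitrary, the limit is zero. Markov's inequality gives convergence in probability. ∎

*Remark (other conventions):* An infeasible $y_t$ may instead be mapped into $\Psi$, or redrawn if redrawing terminates. This can only increase the probability in (6), so the proof is unchanged. One may also discard an inadmissible draw and keep $x_t$, so that the density (1) is not renormalized. Then the right-hand sides of (6) and (8) are both multiplied by $q_t$, and $m_{t+1}\le(1-cT_t)m_t+q_tT_t$. Once $q_t\le c\epsilon$, this gives (9) with the factor $1-cT_t$, and the conclusion is the same.

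## Appendix II: Proof of Theorem 2

We use the standard product argument for random search [10]. By (6), (7), and $q_t\le1$, the probability that no $x_t$ lies in $\Psi_\epsilon$ is at most $\prod_{t\ge t_1}(1-cT_t)=0$. Apply this to $\epsilon=1,1/2,1/3,\dots$ ∎

## Appendix III: Proof of Theorem 3

In each example, $C^*=0$, $C\circ\phi=C$, and $\zeta\{\ell\le C<\ell+\delta\}\le3\delta$ for all $\ell$ and all $\delta>0$. Hence (5) holds with $R=3$ and any $\xi>0$.

*Case (a):* Here $\sigma_t\ge\sigma$ for some $\sigma\in(0,1)$. Take $\Psi=[0,1]$, $C(x)=x$, $\phi(x)=x$, and $x_0=\sigma/2$. Every feasible admissible move from $x_0$ raises the cost by at least $\sigma$. So the process stays at $x_0$ forever with probability at least $\prod_t(1-e^{-\sigma/T_t})>0$.

*Case (b):* We use a function that is flat along a Cantor set yet maps it onto an interval. This idea is due to Whitney [11]; see [12] for a version with sums of Cantor sets.

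On the ternary Cantor set $K$, define

$$h\Big(\sum_{k\ge1}2b_k3^{-k}\Big)=\sum_{k\ge1}b_k4^{-k},\qquad b_k\in\{0,1\}.$$

Let $\gamma=\log_34>1$. Comparing the first differing digit gives $|h(a)-h(a')|\le\frac43|a-a'|^\gamma$ on $K$. Extend $h$ to $[0,1]$ by its value at the nearest point of $K$, taking the smaller point in a tie. Then $|h(u)-h(a)|\le\frac43(2|u-a|)^\gamma$ for $u\in[0,1]$ and $a\in K$. Put

$$C(u,v,w)=2h(u)+h(v)+w,\qquad \Psi=\{y\in[0,1]^3:C(y)\le1\},\qquad S=K\times K\times\{0\}.$$

For $x\in S$ and $x+\Delta\in[0,1]^3$, we have $\Delta^{(3)}\ge0$ and

$$|C(x+\Delta)-C(x)-\Delta^{(3)}|\le16\|\Delta\|^\gamma.\tag{10}$$

Taking $x=0$ shows that $\zeta(\Psi_\epsilon)>0$. Integration in $w$ gives the level-set bound. Writing each base-4 digit as $2b+b'$ with $b,b'\in\{0,1\}$ gives a Borel map $\psi:[0,1]\to S$ with $C(\psi(s))=s$. Let $\phi=\psi\circ C$ and $x_0=0$. Then $x_t\in S$ for all $t$.

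Since $\sigma_t$ is nonincreasing and $\sigma_t/T_t\not\to\infty$, there are $L>0$ and infinitely many $N$ such that $\sigma_t\le LT_t$ for $N\le t<2N$. Consider such a $t$, with $N$ large. The positive constants $c_1,c_2$ below do not depend on $t$ or $N$.

To bound the rise, suppose that $C(x_t)\le1/2$. Consider the displacements with $LT_t\le|\Delta^{(i)}|\le2LT_t$ for all $i$ and with signs that keep $y_t$ in the cube. They are admissible, and by scaling their probability is bounded below by a positive constant. By (10), they raise the cost by an amount in $[LT_t/2,\,3LT_t]$. They are therefore feasible and are accepted with probability at least $e^{-3L}$. So the conditional mean rise is at least $c_1T_t$.

To bound the fall, note that by (10) the cost falls by at most $\min\{C(x_t),16\|\Delta\|^\gamma\}$. Also, $q_t$ is bounded away from zero by (3). So the conditional mean fall is at most

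$$\frac{4\pi a_3T_t}{q_t}\int_0^\infty\min\{C(x_t),16r^\gamma\}\,\frac{dr}{r^2}\le c_2T_t\,C(x_t)^{1-1/\gamma}.$$

Consequently,

$$E\,C(x_{t+1})-E\,C(x_t)\ge T_t\Big[c_1P\big(C(x_t)\le\tfrac12\big)-c_2E\big(C(x_t)^{1-1/\gamma}\big)\Big].$$

Suppose that $C(x_t)\to0$ in probability. Since $0\le C\le1$, we get $E\,C(x_t)\to0$, and the bracket tends to $c_1$. Summing over $N\le t<2N$ then gives $E\,C(x_{2N})\ge c_1T_0/4$ for infinitely many $N$, a contradiction.

*Case (c):* For $k\ge1$, let $I_k=[4^k,4^k+2^{-k})$ and $J_k=I_k+1$. Let $\Psi$ be the union of $[0,1]$ and all these intervals, so that $\zeta(\Psi)=3$. Put $C(x)=x$ on $[0,1]$ and $C(4^k+s)=1+2^{-k}+s$ on $I_k$, and let $\phi$ be the identity on these sets. On $J_k$, put $\phi(4^k+1+s)=4^{k+1}+s/2$ and $C=C\circ\phi$.

Suppose that $x_t\in I_k$. Every point of $J_k$ is at a distance between $1/2$ and $2$ from $x_t$, and generating it leads to an accepted move into $I_{k+1}$. Every feasible point outside $I_k\cup J_k$ is at distance at least $4^k/2$. By (1), generating such a distant point is at most $\rho_k=12(4+T_0^2)8^{-k}$ times as likely as generating a point of $J_k$.

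Summing over the possible exit times shows that a stay in $I_k$ ends through a distant point with probability at most $\rho_k$. Start in $I_{k_0}$, where $\sum_{k\ge k_0}\rho_k<1$. With positive probability, the process then remains forever in $\bigcup_kI_k$, where $C>1$. ∎
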